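# On the Best Rate of Convergence of Reinforcement Learning with a Monotone Choice Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much Erev and Roth's reinforcement learning can be improved by changing its choice function. Choice probabilities may be any positive functions of the date and the cumulated payoffs, provided that raising one action's reinforcement never makes another action more likely. The games are $m\times m$ and constant-sum, with positive payoffs and a unique, completely mixed equilibrium. For each $m\ge2$, no pair of such rules brings strategies within $O((\ln n)^{-3/2})$ of equilibrium at stage $n$ in every game, either almost surely or in mean. In $2\times2$ games the almost sure bound is exact: given any $\omega_n\to\infty$, a single choice function, used by both players, gives an error of $O(\omega_n(\ln n)^{-3/2})$ in every game. Rules which converge almost surely in every game, at whatever speed, must be asymptotically linear, and an opponent can drive the lim inf of their average payoff down to the smallest payoff in the game.

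JEL Classification Numbers: C72, D83

Keywords: reinforcement learning, choice functions, rates of convergence

## 1. Introduction

This paper studies the limits of learning from cumulated payoffs. In the model of Roth and Erev (1995) and Erev and Roth (1998), a player records the total that each action has earned and chooses actions with probabilities proportional to these totals. Beggs (2002) proves that two such players converge to the unique mixed equilibrium of a $2\times2$ constant-sum game. He also proves that, against any opponent, the lim sup of a player's average payoff is at least the value.

He identifies two weaknesses. Strategies converge very slowly in his simulations, and no rate is obtained. The guarantee on payoffs fails for the lim inf. In his Section 6(c) he considers changing the choice function, for example to a power or logit form, and argues heuristically that the linear form has a special role in learning mixed strategies. It remains possible that some other function would keep convergence and remove the weaknesses.

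The present paper examines this possibility for all monotone choice functions which give every action positive probability. They may be discontinuous, depend on the date and differ between the players. The games are constant-sum, with positive payoffs and a unique, completely mixed equilibrium. There are three results.

First, rules which converge almost surely in all such games of a given size must be asymptotically linear. As a consequence they can all be exploited in the lim inf sense, and to the greatest possible extent.

Secondly, there is a speed limit. No pair of rules has error $O((\ln n)^{-3/2})$ in every game, almost surely or in mean, even if the constant may depend on the game. Any given faster rate is attained only on a meagre set of games.

Thirdly, in $2\times2$ games the limit is exact for almost sure convergence. Any rate slower than $(\ln n)^{-3/2}$ by a factor tending to infinity is attained in every game by a suitable choice function. This function adds a small travelling sawtooth to the log-odds of the linear rule. The linear rule itself cannot do better than $(\ln n)^{-1/2}$.

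Earlier work on variants of the model treats particular families. Hopkins (2002) and Funai (2019) study versions whose rest points are in general perturbed equilibria. Laruelle and Pagès (2019) analyse a single urn with a nonlinear drawing rule. Hopkins and Posch (2005) determine which rest points the process can approach. These papers do not bound the speed of all choice functions.

Much faster convergence is possible with other ways of using realised payoffs. Cai et al. (2023) obtain a polynomial rate in zero-sum games, and the lower bounds of Fiegel et al. (2025) for general uncoupled learners with noisy payoffs are also polynomial. The logarithmic bound here is therefore a cost of responding monotonically to raw totals.

The closest negative results concern other rules without forgetting. Cai et al. (2024) show that a class of optimistic regularised rules has no rate of convergence which is uniform over games. The bound here applies to the asymptotic rate in a fixed game. Muthukumar et al. (2020) prove non-convergence for a class of optimal no-regret rules, and Braverman et al. (2018) show how to exploit rules which concentrate on the best action in hindsight. The Erev–Roth rule belongs to none of these classes.

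Section 2 sets out the model. Section 3 shows that convergence forces asymptotic linearity, and Section 4 gives the lower bound. Section 5 constructs the choice function which matches it. Section 6 discusses the scope of the results. Proofs are in the Appendix. Numbered results of Beggs refer to the 2002 version.

## 2. The Learning Model

### 2.1 Games and Rules

Each of two players has $m\ge2$ actions. Their payoffs $\alpha_{ij}$ and $\beta_{ij}$ are strictly positive and have constant sum. Let $\mathcal G_m$ be the set of such games whose equilibrium $(p^*,q^*)$ is unique and completely mixed. If $v$ and $w$ are the players' values, then

$$\alpha_{ij}=v+M_{ij},\qquad \beta_{ij}=w-M_{ij},\qquad p^*M=0,\qquad Mq^*=0, \tag{1}$$

where $M$ has rank $m-1$. Put $z^*=(vp^*,wq^*)$ and $\|M\|=\max|M_{ij}|$. For real vectors, $|\cdot|$ is the sum of the absolute values of the components.

Conversely, $z^*$ can be any strictly positive vector. Given $z^*$, the matrix $M$ is determined by its leading $(m-1)\times(m-1)$ block, which can be any non-singular matrix that leaves payoffs positive. With $z^*$ and this block as coordinates, $\mathcal G_m$ is an open subset of $\mathbb R^{m^2+1}$.

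Let $A_i(n)$ be a positive initial reinforcement plus the total that player 1 has earned from action $i$ in the first $n$ stages. Define $B_j(n)$ likewise for player 2. The initial reinforcements are arbitrary and may depend on the game. At stage $n+1$ the players draw their actions independently from

$$p(n)=F_n(A(n)),\qquad q(n)=G_n(B(n)).$$

**Definition** *A monotone rule is a sequence of maps $F_n$ from $(0,\infty)^m$ to the completely mixed strategies such that $F_{n,i}(A)$ is non-increasing in $A_j$ for every $j\ne i$.*

It follows that $F_{n,i}$ is non-decreasing in $A_i$. The Erev–Roth rule, called here the linear rule, is $F_n(A)=A/|A|$. Power and logit rules are monotone, whether applied to totals or to totals per period, with any schedule of positive parameters. So are their mixtures with the uniform distribution.

The error at stage $n$ is $e_n=|p(n)-p^*|+|q(n)-q^*|$. A pair of rules *attains the rate* $\epsilon_n$ in a game if either $e_n=O(\epsilon_n)$ almost surely or $Ee_n=O(\epsilon_n)$. The implied constant may depend on the game and, in the first case, on the sample path.

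### 2.2 The Associated Differential Equation

Write $Z(n)=(A(n),B(n))$ and $z(n)=Z(n)/n$. When the players use $p$ and $q$, the expected increment of $Z$ is

$$P(p,q)=\big((p_i(\alpha q)_i)_i,\ (q_j(p\beta)_j)_j\big).$$

Hence $Z(n)=Z(0)+\sum_{k<n}P(p(k),q(k))+\Gamma(n)$, where $\Gamma$ is a martingale with bounded increments. In particular $|\Gamma(n)|=O(n^{2/3})$ almost surely and in mean. Since $P(p^*,q^*)=z^*$,

$$|z(n)-z^*|\le \frac Cn\sum_{k<n}e_k+\frac{|Z(0)|+|\Gamma(n)|}{n}. \tag{2}$$

The natural time scale is $t=\ln n$. Put $n_t=\lfloor e^t\rfloor$ and, given a date $N\ge1$, define $\zeta$ by

$$\dot\zeta=P(p(n_t),q(n_t))-\zeta,\qquad \zeta(\ln N)=z(N). \tag{3}$$

This path is driven by the mixed strategies actually used, so it stays close to $z$ however irregular the rules are.

**Lemma 1** *Whatever strategies the players use:*

*(a) $|\zeta(t)-z(n_t)|=O(e^{-t/3})$ almost surely.*

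*(b) If $N$ is large then, conditional on any history of length $N$, with probability at least $1/2$ one has $|\zeta(t)-z(n_t)|\le2e^{-t/3}$ for all $t\ge\ln N$.*

For a state $z=(a,b)$ let $x=a/|a|$, $y=b/|b|$ and $\sigma=(|a|-v,|b|-w)$. Define

$$H=\sum_{i=1}^{2m}\Big(z_i-z_i^*-z_i^*\ln\frac{z_i}{z_i^*}\Big),\qquad r=\sqrt H,\qquad D=\frac{\sigma_1^2}{|a|}+\frac{\sigma_2^2}{|b|}.$$

$H$ is Volterra's Lyapounov function, a variant of the one in Section 5 of Beggs. Its sublevel sets are compact subsets of the open orthant, and on each of them $r$ is comparable to $|z-z^*|$. Unless otherwise stated these quantities are evaluated at $\zeta(t)$. Let $u=(p-x,q-y)$ be the departure from linear choice.

**Lemma 2** *Along (3),*

$$\dot H=-D+\sum_i\Big(1-\frac{z_i^*}{\zeta_i}\Big)\big(P_i(p,q)-P_i(x,y)\big), \tag{4}$$

$$\dot\sigma=-\sigma+\big[(p-p^*)M(q-q^*)\big](1,-1). \tag{5}$$

In particular $\dot r\le C|u|$ on compact sets.

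## 3. Convergent Rules: General Results

If play converges, player 1's reinforcements are close to $nvp^*$ and the rule must return a strategy close to $p^*$. Thus each game ties the rule to the linear one along one sequence of states. Monotonicity fills the gaps between these sequences.

**Theorem 1** *Suppose that a pair of monotone rules gives $e_n\to0$ almost surely in every game in $\mathcal G_m$. Then:*

*(a) $F_n(na)\to a/|a|$ uniformly on compact subsets of $(0,\infty)^m$, and likewise for $G_n$.*

*(b) In every game in $\mathcal G_m$, an opponent who knows the game and the rules and observes past actions has a strategy against which the lim inf of player 1's average payoff is $\min_{ij}\alpha_{ij}$ almost surely.*

Part (a) makes Beggs's heuristic argument precise. Part (b) uses the idea of his counterexample: lead the learner towards one action and then punish it. It shows that no monotone rule can keep his Theorem 12, on convergence of strategies, while replacing lim sup by lim inf in his Theorem 7, on payoffs.

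## 4. The Lower Bound

The same comparison shows that rules which converge quickly are very close to linear. Define

$$\Delta_n(a,b)=\big|F_n(na)-a/|a|\big|+\big|G_n(nb)-b/|b|\big|.$$

Given positive numbers $\epsilon_n\to0$ and an integer $K$, let $\mathcal Z_K$ be the set of positive vectors $z=(a,b)$ such that for every $n\ge K$ some $Z=(A,B)$ satisfies

$$|Z/n-z|+\big|F_n(A)-a/|a|\big|+\big|G_n(B)-b/|b|\big|\le K\epsilon_n .$$

**Lemma 3** *If the rules are monotone and $\mathcal Z_K$ is dense in an open set, then $\Delta_n=O(\epsilon_n)$ uniformly on compact subsets of that set.*

Rules which are very close to linear, however, converge slowly. By (5), $\sigma$ is typically of order $\|M\|r^2$, so (4) suggests

$$\dot r\ \gtrsim\ -\|M\|^2r^3-|u| .$$

With $u=0$, the distance $r$ falls no faster than $t^{-1/2}$. To do better, $u$ must compete with the cubic term, which is then of order $t^{-3/2}$. The next lemma is the rigorous version.

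**Lemma 4** *For every positive vector $z^*$ there is $c>0$ with the following property. Take a pair of monotone rules and a game in $\mathcal G_m$ with this $z^*$. Suppose that $\Delta_n\le K(\ln n)^{-3/2}$ on a fixed neighbourhood of $z^*$ for all large $n$, where $0<K\|M\|\le c$. Then with positive probability*

$$\liminf_{n\to\infty}\ (\ln n)^{1/2}\,|z(n)-z^*|>0 .$$

For the linear rule $\Delta_n=0$. By (2), it therefore attains no rate $o((\ln n)^{-1/2})$ in any game in $\mathcal G_m$.

Lemma 3 needs a constant which is common to many games. Baire's theorem supplies one, as in the principle of uniform boundedness. Recall that a set is meagre if it is a countable union of nowhere dense sets.

**Theorem 2** *Let $m\ge2$ and let the players use any monotone rules.*

*(a) There is a game in $\mathcal G_m$ in which they do not attain the rate $(\ln n)^{-3/2}$.*

*(b) If $\epsilon_n=o((\ln n)^{-3/2})$, the games in which they attain the rate $\epsilon_n$ form a meagre subset of $\mathcal G_m$.*

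By (b), the exponent cannot be improved even by rules designed for an arbitrarily small neighbourhood of a given game, such as Matching Pennies.

## 5. Attaining the Bound in $2\times2$ Games

**Theorem 3** *Let $\omega_n\to\infty$. There is a continuous choice function $F$ for two actions, which is monotone and does not depend on the date, with the following property. If both players use $F$ then, in every game in $\mathcal G_2$ and from all positive initial reinforcements,*

$$e_n=O\big(\omega_n(\ln n)^{-3/2}\big)\quad\text{almost surely.}$$

By Theorem 2(a), the factor $\omega_n$ cannot be dropped.

### 5.1 The Choice Function

Under the linear rule, play circles the equilibrium with slowly falling amplitude. An obvious remedy is to pull choice probabilities towards a fixed point. Heuristically, a pull of strength $\gamma(t)$ causes a bias of order $\gamma(t)$ and damps the oscillation by the factor $\exp(-\int\gamma)$. This suggests an error of about $1/t$.

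A smaller distortion suffices if it is concentrated in a steep drop. A drop of height a large multiple of $\delta$, lying well inside the range of the oscillation, reduces the amplitude at several times the speed $\delta$. If the drop moves towards the equilibrium at speed $\delta$, it compresses the oscillation like a piston. When it arrives, the amplitude is comparable to its width.

The location of the equilibrium is unknown, so the rule uses a train of drops a distance $L$ apart. One of them crosses the equilibrium within time $L/\delta$. The spacing must exceed the initial amplitude, which the linear rule reduces to order $t^{-1/2}$, and the time available is of order $t$. Hence $\delta$ need only be a little larger than $t^{-3/2}$.

Formally, choose a non-decreasing sequence $h_k\to\infty$ such that, for large $k$, $h_k\le k$ and $h_{k+1}^3\le\inf\{\omega_n:\ln n\ge4^k\}$. Put

$$L_k=h_k2^{-k},\qquad \delta_k=h_k^28^{-k},\qquad \ell_k=h_k^38^{-k},\qquad J_k=[4^k,\ 4^k+2L_k/\delta_k].$$

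Note that $L_k/\delta_k=4^k/h_k$. Discard finitely many $k$, so that $h_k\ge100$, $\delta_k\le1/100$ and $4\ell_k\le L_k\le1$ for the rest.

Let $S_k$ have period $L_k$, fall linearly from $1$ to $-1$ on $[-\ell_k,\ell_k]$, and rise linearly back to $1$ on $[\ell_k,L_k-\ell_k]$. Its falling segments are the *drops*. Let $\chi_k(\tau)$ be the smaller of 1 and the distance from $\tau$ to the complement of $J_k$. Set

$$g(X,\tau)=16\sum_k\delta_k\,\chi_k(\tau)\,S_k\big(X-\delta_k(\tau-4^k)\big),$$

and define $F$ by

$$\ln\frac{F_1(A)}{F_2(A)}=\ln\frac{A_1}{A_2}+g\Big(\ln\frac{A_1}{A_2},\ \ln(A_1+A_2)\Big). \tag{6}$$

On $J_k$ the Lipschitz constants of $g$ in its two arguments are at most $16/h_k$ and $32\delta_k$, whose sum is less than $1/2$. Each argument in (6) is 1-Lipschitz in each $\ln A_i$. Hence $F$ is strictly monotone.

### 5.2 Convergence

The first step keeps the process away from the boundary.

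**Lemma 5** *If both players use (6) in a game in $\mathcal G_2$, then $H(z(n))$ is almost surely bounded.*

Between the intervals $J_k$ the rule is linear. The following is a quantitative form of Beggs's Lemma 7.

**Lemma 6** *For each game in $\mathcal G_2$ and each $H_0$ there is $c>0$ such that every solution of $\dot\zeta=P(x,y)-\zeta$ with $H(t)\le H_0$ satisfies $H(t+1)\le H(t)-cH(t)^2$.*

Let $c_0$ be 2 plus the largest absolute value of the logarithm of a payoff. Each player's clock, $\ln|A|$ or $\ln|B|$, is eventually within $c_0-1$ of $t$. Let $I_k$ be $J_k$ with an interval of length $c_0$ removed from each end.

**Lemma 7** *If both players use (6) in a game in $\mathcal G_2$, then almost surely there is $C$ such that for all large $k$:*

*(a) $r\le C2^{-k}$ at the start of $I_k$;*

*(b) $r(t')\le C(r(t)+\ell_k)$ whenever $t\le t'$ both lie in $I_k$;*

*(c) $r(t_k)\le C\ell_k$ for some $t_k\in I_k$.*

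Part (c) is the effect of the piston. Part (b) says that the rising segments undo it by at most a bounded factor. Together they give Theorem 3.

## 6. Discussion

**(a) The Meaning of the Lower Bound**

Lemma 4 produces slow convergence on an event of positive probability. This rules out fast rates almost surely and in mean, but the event may be very unlikely. Theorem 2 does not exclude faster convergence with probability less than one. Nor is it claimed that the meagre set in part (b) has measure zero.

**(b) Other Modifications**

Beggs also considers adding a constant $\epsilon$ to the reinforcement of each unplayed action. Each reinforcement then equals $\epsilon n$ plus the ordinary reinforcement in the game with all payoffs reduced by $\epsilon$. When payoffs exceed $\epsilon$ this is a monotone rule for the reduced game, so Theorem 2 applies. The same is true of fixed reference points below the smallest payoff. Forgetting changes what the player records and is not covered.

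**(c) The Construction**

The function (6) is not proposed as a description of behaviour. It treats the two actions asymmetrically and acts only at extremely long horizons. Its purpose is to show that Theorem 2 is exact in $2\times2$ games, where Beggs proves convergence to mixed equilibrium. Whether the bound is exact for $m\ge3$ is not determined here.

## 7. Conclusion

In $2\times2$ constant-sum games with a unique, completely mixed equilibrium, $(\ln n)^{-3/2}$ is the exact threshold for the almost sure rates that monotone rules can guarantee. A change of choice function can thus improve on the linear rule, but it cannot give a polynomial rate. Nor can it combine convergence with protection from exploitation. Those improvements require a change in what the player records, or a choice function outside the class studied here.

## Appendix

### Proof of Lemma 1

Solving (3) gives

$$e^t\zeta(t)=Z(N)+\int_N^{e^t}P\big(p(\lfloor s\rfloor),q(\lfloor s\rfloor)\big)\,ds .$$

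Hence $|\zeta(t)-z(n_t)|\le e^{-t}(|\Gamma(n_t)-\Gamma(N)|+C)$. By the Azuma–Hoeffding inequality, given any history of length $N$, the probability that $|\Gamma(n)-\Gamma(N)|>n^{2/3}$ is at most $C\exp(-cn^{1/3})$. This is summable in $n$. The Borel–Cantelli lemma gives (a) and a union bound gives (b). ∎

### Proof of Lemma 2

One has $\dot H=\sum_i(1-z_i^*/\zeta_i)(P_i(p,q)-\zeta_i)$. Since $p^*\alpha y=v$,

$$\sum_i\Big(1-\frac{vp_i^*}{a_i}\Big)\big(x_i(\alpha y)_i-a_i\big)=x\alpha y-|a|-\frac{v^2}{|a|}+v=xMy-\frac{\sigma_1^2}{|a|}.$$

The corresponding sum for player 2 is $-xMy-\sigma_2^2/|b|$. Adding gives (4). Equation (5) follows by summing each player's components of (3) and using (1). ∎

### Proof of Theorem 1

Let $d^i$ be the vector with $1$ in place $i$ and $-1$ elsewhere.

(a) Every positive vector $a'$ equals $vp^*$ for some game. By (2), that game has a sample path on which $A(n)/n\to a'$ and $F_n(A(n))\to a'/|a'|$.

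Let $a^n\to a$, where $a$ is positive, and take $a'=a+sd^i$ with $s>0$ small. For large $n$, $A(n)$ exceeds $na^n$ in place $i$ and is below it elsewhere. Monotonicity gives $\limsup F_{n,i}(na^n)\le a_i'/|a'|$. Let $s\to0$. The resulting bound holds for every $i$ and probabilities sum to one, so $F_n(na^n)\to a/|a|$. This is equivalent to uniform convergence on compact sets. The argument for $G_n$ is the same.

(b) Let $\alpha_{ij}$ be the smallest payoff of player 1. The range of $M$ consists of all vectors orthogonal to $p^*$, and $Mq^*=0$. One can therefore perturb $q^*$ to a mixed strategy $q^\circ$ to which $i$ is the unique best reply.

Consider the system $\dot a_k=x_k(\alpha q)_k-a_k$ started at $vp^*$, with $q=q^\circ$ for time $T_1$ and then $q$ equal to the pure action $j$ for time $T_2$. The total $|a|$ remains between the smallest and largest payoffs, and

$$\frac{d}{dt}\ln\frac{a_i}{a_k}=\frac{(\alpha q)_i-(\alpha q)_k}{|a|},\qquad \frac{d|a|}{dt}=x\alpha q-|a| .$$

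Given $\epsilon>0$, choose $T_2$ large and then $T_1$ so large that $x_i$ is close to 1 throughout the second phase. The path then ends with $|a|<\alpha_{ij}+\epsilon$. It lies in a compact subset of the open orthant.

Suppose that the opponent follows this programme in logarithmic time from a date $N$. By (a), Lemma 1(b) and Gronwall's inequality, if $N$ is large enough and $A(N)/N$ is close enough to $vp^*$, then with conditional probability at least $1/2$ the programme ends with player 1's average payoff below $\alpha_{ij}+2\epsilon$.

Every finite history has positive probability under $(F,G)$. So if the opponent reverts to $G$ after any history, $A(n)/n\to vp^*$ almost surely. For $k=1,2,\dots$ in turn, let her use $G$ until the conditions for the programme with $\epsilon=1/k$ are met, and then run it. By the conditional Borel–Cantelli lemma, infinitely many of these attempts succeed. The average payoff is never below $\alpha_{ij}$, so the result follows. ∎

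### Proof of Lemma 3

Let $(a,b)$ lie in the compact set and fix $i$. For large $n$, uniformly in $(a,b)$, there is $(a',b')\in\mathcal Z_K$ within $K\epsilon_n$ of $(a+2K\epsilon_nd^i,b)$. Let $(A,B)$ be the state associated with it at date $n$. Then $A_i\ge na_i$ and $A_j\le na_j$ for $j\ne i$. Hence

$$F_{n,i}(na)\le F_{n,i}(A)\le \frac{a_i'}{|a'|}+K\epsilon_n\le\frac{a_i}{|a|}+C\epsilon_n .$$

This holds for every $i$ and both vectors sum to one, so $|F_n(na)-a/|a||=O(\epsilon_n)$. The same argument applies to $G_n$. ∎

### Proof of Lemma 4

Payoffs are at most $v+w$. By Lemma 2 there is therefore $C\ge1$, depending only on $z^*$, such that on $\{r\le1\}$, for almost all $t$,

$$-C|\sigma|^2-Cr|u|\le\dot H\le Cr|u|,\qquad \frac{d|\sigma|}{dt}\le-|\sigma|+C\|M\|(r+|u|)^2. \tag{A1}$$

Put $\theta=8C\|M\|$ and $\rho_0=8CK$. Choose $c$ so that $K\|M\|\le c$ implies $C\theta^2\rho_0^2\le1/2$. Choose $r_1\le1/2$ such that $C\theta^2r_1^2\le1/8$ and $\{r\le2r_1\}$ lies in the given neighbourhood.

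Take $p^\circ\ne p^*$ close to $p^*$, and a sequence of action pairs in which $(i,j)$ has limiting frequency $p_i^\circ q_j^*$. Along it $z(N)\to P(p^\circ,q^*)$. At this limit $\sigma=0$ and $0<r<r_1/2$. So for large $N$, after the first $N$ terms of the sequence, $r<r_1/2$ and the inequalities

$$\rho_0t^{-1/2}<r<r_1,\qquad |\sigma|<\theta r^2 \tag{A2}$$

hold at $t=\ln N$. The event that this history occurs and is followed by the event in Lemma 1(b) has positive probability. It suffices to show that on it (A2) holds for ever, provided that $N$ is large.

Up to the first failure of (A2), the hypothesis on $\Delta_n$ and Lemma 1(b) give

$$|u|\le2Kt^{-3/2}\le\frac{r}{4Ct}\le\frac r{8C}.$$

Consider the three ways in which (A2) could fail.

First, $\dot r\le CKt^{-3/2}$. So $r\le r_1/2+2CK(\ln N)^{-1/2}<r_1$.

Secondly, (A1) gives $\dot H\ge-r^2/4$ and $d|\sigma|/dt\le-|\sigma|+\theta r^2/2$. As $|\sigma|$ approaches $\theta r^2$, the upper bound on the derivative of $|\sigma|-\theta r^2$ approaches $-\theta r^2/4<0$. So this difference cannot reach zero from below.

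Thirdly, as $r$ approaches $\rho_0t^{-1/2}$, the lower bound $\dot H\ge-C\theta^2r^4-2CKrt^{-3/2}$ approaches

$$-\big(C\theta^2\rho_0^2+\tfrac14\big)\rho_0^2t^{-2}\ >\ -\rho_0^2t^{-2}=\frac{d}{dt}\frac{\rho_0^2}{t}.$$

So $H-\rho_0^2/t$ cannot reach zero from above.

Thus (A2) never fails, and Lemma 1(b) transfers the lower bound on $r$ to $z(n)$. ∎

### Proof of Theorem 2

Given a rate $\epsilon_n$, put

$$\epsilon_n'=\epsilon_n+\frac1n\sum_{2\le k<n}\epsilon_k+n^{-1/3}.$$

If $\epsilon_n$ is $O((\ln n)^{-3/2})$ or $o((\ln n)^{-3/2})$, then so is $\epsilon_n'$. Define $\mathcal Z_K$ using $\epsilon_n'$. If the rate $\epsilon_n$ is attained in a game then, by (2),

$$|z(n)-z^*|+e_n=O(\epsilon_n')\quad\text{almost surely or in mean.} \tag{A3}$$

In either case there is $K$ such that at each date $n\ge K$ some realisation of the left-hand side is at most $K\epsilon_n'$. Hence $z^*\in\mathcal Z_K$. Note also that (A3) is incompatible with the conclusion of Lemma 4. For the statement in mean this follows from Fatou's lemma.

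(a) Suppose that the rate $(\ln n)^{-3/2}$ is attained in every game. The sets $\mathcal Z_K$ then cover the open orthant. By Baire's theorem one of them is dense in a ball. By Lemma 3 there is $K'$ such that $\Delta_n\le K'(\ln n)^{-3/2}$ near the centre $z^*$ of that ball for all large $n$. Choose a game with this $z^*$ and with $K'\|M\|\le c$. Lemma 4 contradicts (A3).

(b) Let $\mathcal S_K$ be the set of games in which the rate is attained and $z^*\in\mathcal Z_K$. If the union of these sets is not meagre, some $\mathcal S_K$ is dense in a non-empty open set $\mathcal O$ of games. The map from games to $z^*$ is a coordinate projection, so $\mathcal Z_K$ is dense in the image of $\mathcal O$, which is open. Take a game in $\mathcal S_K\cap\mathcal O$. By Lemma 3, $\Delta_n=o((\ln n)^{-3/2})$ uniformly near its $z^*$. Lemma 4 again contradicts (A3). ∎

### Proof of Lemma 5

The argument follows Beggs's proofs of his Theorem 7 and Lemma 6. It uses the following result of Robbins and Siegmund (1971).

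**Result RS** *If $H_n$ and $c_n$ are non-negative and adapted, and $E(H_{n+1}\mid\mathcal F_n)\le H_n+c_n$, then $H_n$ converges to a finite limit almost surely on $\{\sum c_n<\infty\}$.*

Let $\pi_i=Z_i(n+1)-Z_i(n)$. Since $s-s^2/2\le\ln(1+s)\le s$ for $s\ge0$,

$$H(z(n+1))-H(z(n))\le\frac1n\sum_i\Big(1-\frac{z_i^*}{z_i(n)}\Big)(\pi_i-z_i(n))+\sum_i\frac{z_i^*\pi_i^2}{2Z_i(n)^2}+\frac C{n^2}.$$

The conditional expectation of the first sum is the right-hand side of (4) evaluated at $z(n)$. The totals $|A(n)|/n$ and $|B(n)|/n$ lie between positive constants. Since $\delta_k\le k^28^{-k}$, the term $g$ in (6) is $O(\gamma_n)$, where $\gamma_n=(\ln n)^{-5/4}$. Hence the ratios $p_i/x_i$ and $q_j/y_j$ are $1+O(\gamma_n)$, and

$$|P_i(p,q)-P_i(x,y)|\le C\gamma_nz_i(n).$$

The first term thus has conditional expectation at most $C\gamma_n/n$, which is summable.

Payoffs are bounded, and whenever $\pi_i\ne0$, $Z_i$ rises by at least the smallest payoff. So $\sum_n\pi_i^2/Z_i(n)^2$ is bounded by a non-random constant. The sum of the conditional expectations of its terms therefore has finite mean. Result RS applies. ∎

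### Local Coordinates for $2\times2$ Games

Let $\kappa_1=vp_1^*p_2^*$ and $\kappa_2=wq_1^*q_2^*$. Both players use the same rule, so they may be labelled in such a way that $\lambda=(\kappa_1/\kappa_2)^{1/2}\le1$. Let $X=\ln(a_1/a_2)$ and $Y=\ln(b_1/b_2)$, with values $X^*$ and $Y^*$ at $z^*$. Put

$$\xi=X-X^*,\qquad \eta=\frac{Y-Y^*}{\lambda},\qquad W=\xi+\mathrm i\eta,\qquad R=\Big(\frac{2}{\kappa_1}\Big)^{1/2}r .$$

Then $(W,\sigma)$ are smooth coordinates, and expanding $H$ gives

$$R^2=|W|^2+\frac{\sigma_1^2/v+\sigma_2^2/w}{\kappa_1}+O(R^3). \tag{A4}$$

Measure the departures from linear choice by

$$U=\ln(p_1/p_2)-X,\qquad V=\big(\ln(q_1/q_2)-Y\big)/\lambda .$$

Let $\mu=M_{11}-M_{12}-M_{21}+M_{22}$, which is non-zero. From (3),

$$\dot X=\frac1{|a|}\Big(\frac{p_1}{x_1}(\alpha q)_1-\frac{p_2}{x_2}(\alpha q)_2\Big),\qquad (\alpha q)_1-(\alpha q)_2=\mu(q_1-q_1^*).$$

There is a similar equation for $Y$, with $(p\beta)_1-(p\beta)_2=-\mu(p_1-p_1^*)$. To first order, therefore,

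$$\dot\xi=U+\Omega(\eta+V),\qquad \dot\eta=V-\Omega(\xi+U),\qquad\text{where }\ \Omega=\frac{\mu(\kappa_1\kappa_2)^{1/2}}{vw}\ne0 .$$

Write $f=(1-\mathrm i\Omega)(U+\mathrm iV)$. For small $R$ and $|f|$, Taylor's theorem and (5) give

$$\dot W=-\mathrm i\Omega W+f+O\big((R+|f|)^2\big),\qquad \dot\sigma=-\sigma+O\big((R+|f|)^2\big). \tag{A5}$$

The vector field in these coordinates differs from its value at $f=0$ by $(f,0)+O(|f|(R+|f|))$. When $f=0$, $\dot H=-D$ exactly. Hence

$$R\dot R=-D/\kappa_1+\operatorname{Re}(\bar Wf)+O\big(R|f|(R+|f|)\big), \tag{A6}$$

where $\operatorname{Re}(\bar Wf)=\xi U+\eta V+\Omega(\xi V-\eta U)$.

### Proof of Lemma 6

If the lemma fails then, by (4), there is a sequence of solutions with $0<H(0)\le H_0$ and $\int_0^1D\,dt=o(H(0)^2)$. Pass to a subsequence whose initial points converge.

On the limiting solution $D=0$ throughout $[0,1]$. So $\sigma=0$ and, by (5), $\xi\eta=0$. If $\xi\ne0$ at some time then $\eta$ vanishes on an interval around it, which contradicts $\dot Y=-\mu(x_1-p_1^*)/|b|\ne0$. Hence $\xi=0$, and similarly $\eta=0$. The initial points therefore converge to $z^*$.

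Let $R_0$ denote the initial value of $R$, which tends to zero along the sequence. Then $\sigma/R_0^2\to0$ in $L^2[0,1]$. By (A5), $\sigma(t)=e^{-t}\sigma(0)+O(R_0^2)$, so $\sigma(0)=O(R_0^2)$. By (A4), $|W(0)|/R_0\to1$. Along a further subsequence, $W(t)/R_0\to e^{\mathrm i(\psi-\Omega t)}$ uniformly, for some $\psi$.

By (5), $(\dot\sigma_1+\sigma_1)/R_0^2$ then converges uniformly to a non-zero multiple of $\sin2(\psi-\Omega t)$. But it converges to zero in the sense of distributions, because $\sigma_1/R_0^2\to0$ in $L^2$. This is a contradiction. ∎

### Proof of Lemma 7

Fix a sample path on which the conclusions of Lemmas 1(a) and 5 hold. Then $\zeta$ stays in a compact subset of the open orthant. Constants may depend on the game and the path, but not on $k$.

Within distance $c_0$ of $J_k$ one has $|u|=O(\delta_k)$. At all other times $|u|=O(e^{-t/3})$. Recall also that

$$\dot R\le C|u|. \tag{A7}$$

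*Step 1: proof of (a).* Between $J_{k-1}$ and $J_k$ there are at least $4^{k-1}$ consecutive unit intervals on which $|u|=O(e^{-t/3})$. On each of them, Lemma 6 and Gronwall's inequality give

$$H(t+1)\le H(t)-cH(t)^2+Ce^{-t/3}.$$

While $H\ge4^{-k}$, the last term is at most $cH^2/2$, so $1/H$ rises by at least $c/2$ per step. Hence $H\le C4^{-k}$ at some time in this period. By (A7), $R$ rises by only $O(\delta_k)$ between that time and the start of $I_k$. This proves (a).

From now on omit the subscript $k$. On $I$, the Lipschitz bounds on $g$ and Lemma 1(a) give

$$U=16\delta\,S\big(X-\delta(t+\ln v-4^k)\big)+O(\delta R+\delta^2). \tag{A8}$$

The same holds for $\lambda V$, with $Y$ and $w$ in place of $X$ and $v$. The position of a player's drops at time $t$ refers to these expressions, so the drops move at speed exactly $\delta$.

Let $\Theta=2\pi/|\Omega|$. Below, $o(\cdot)$ refers to $k\to\infty$ and is uniform over times at which $\ell\le R\le C_*2^{-k}$, for any fixed $C_*$. In that range $\delta=o(R)$, $R=o(L)$ and $R=o(1)$.

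*Step 2: one oscillation.* Suppose that $[t,t+\Theta]\subset I$ and that $R=R(t)$ is in this range. The claim is that

$$R(t+\Theta)\le R+o(\delta), \tag{A9}$$

and that, if at time $t$ the whole of one of player 1's drops lies within $R/4$ of $X^*$,

$$R(t+\Theta)\le R-4\delta\Theta. \tag{A10}$$

The calculation is in the spirit of the method of averaging (see Sanders et al. (2007)).

Let $\rho=|W(t)|$. If $\rho<R/2$ then, by (A4), $|\sigma(t)|\ge cR$. By (A5), the integral of $D$ over the period is at least $c'R^2$. The other terms of (A6) contribute $O(R\delta)$. So $R$ falls by a fixed fraction, and both claims hold.

Suppose that $\rho\ge R/2$. By (A5), during the period $W=\rho e^{\mathrm i\psi}+o(\rho)$, where $\psi$ goes once round the circle at constant speed. The drops move by $\delta\Theta=o(\ell)$, which changes $S$ by $o(1)$. Both $X$ and $Y$ stay within $2R=o(L)$ of their equilibrium values. So each meets at most one drop, and over this range the rising segments vary by $o(1)$. Freezing the sawtooth at time $t$ and flattening its rising segments, one obtains from (A8)

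$$U=16\delta\big(\phi_1(\xi)+o(1)\big),\qquad V=16\delta\lambda^{-1}\big(\phi_2(\eta)+o(1)\big),$$

where $\phi_1$ and $\phi_2$ are non-increasing with values in $[-1,1]$.

Write $\langle\cdot\rangle$ for the average over $\psi$. For any such function $\phi$,

$$\big\langle\phi(\rho\cos\psi-\epsilon\rho)-\phi(\rho\cos\psi+\epsilon\rho)\big\rangle=O(\sqrt\epsilon).$$

This is because $\phi$ has total variation at most 2 and, for every $s$, the set $\{\psi:|\cos\psi-s|\le\epsilon\}$ has measure $O(\sqrt\epsilon)$. In integrating (A6) one may therefore replace $(\xi,\eta)$ by $(\rho\cos\psi,\rho\sin\psi)$ at a cost of $o(R\delta)$. The terms $\xi V$ and $\eta U$ then average to zero. Dropping $-D/\kappa_1$,

$$\frac{R(t+\Theta)^2-R^2}{2}\le16\delta\Theta\rho\Big(\big\langle\phi_1(\rho\cos\psi)\cos\psi\big\rangle+\lambda^{-1}\big\langle\phi_2(\rho\sin\psi)\sin\psi\big\rangle\Big)+o(R\delta).$$

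Integration by parts gives

$$\big\langle\phi(\rho\cos\psi)\cos\psi\big\rangle=\big\langle\phi(\rho\sin\psi)\sin\psi\big\rangle=\frac1\pi\int_{-\rho}^{\rho}\sqrt{1-s^2/\rho^2}\;d\phi(s)\le0 .$$

Since $R(t+\Theta)-R\le(R(t+\Theta)^2-R^2)/(2R)$, this proves (A9).

Under the further hypothesis, $\phi_1$ falls by 2 within $[-\rho/2,\rho/2]$, so its average above is at most $-\sqrt3/\pi$. As $\rho\ge R/2$ and $8\sqrt3/\pi>4$, (A10) follows.

*Step 3: between the drops.* Consider a subinterval of $I$ on which $R=O(2^{-k})$, $X$ lies on the same rising segment as $X^*$, and $Y$ lies on the same rising segment as $Y^*$. The claim is that $R+\delta$ grows on it by at most a constant factor $C_2$.

Let $f_0(t)$ be the value of $f$ obtained from the leading terms of (A8) at $X=X^*$ and $Y=Y^*$. Then

$$f_0=O(\delta),\qquad \dot f_0=O(\delta^2/L),\qquad f-f_0=O(\delta R/L+\delta^2).$$

Put $W_0=f_0/(\mathrm i\Omega)$ and

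$$Q=R^2/2-\operatorname{Re}(\bar WW_0)+C_0\delta^2,$$

with $C_0$ so large that $Q$ is comparable to $(R+\delta)^2$. By (A5), and because $\operatorname{Re}(\bar f_0W_0)=0$,

$$\frac d{dt}\operatorname{Re}(\bar WW_0)=\operatorname{Re}(\bar Wf_0)+O\Big(\frac\delta L(R+\delta)^2\Big).$$

Subtracting this from (A6) gives $\dot Q\le C(\delta/L)Q$. The length of $I$ is less than $2L/\delta$, which proves the claim. The bound on $R$ was used only to ensure that $R$ is small, so $C_2$ does not depend on the constant in that bound.

*Step 4: proof of (b).* Let $t\in I$ satisfy $R(t)=O(2^{-k})$. Put $\bar R=C_1(R(t)+\ell)$, where $C_1\ge2$ is chosen below, and follow the path until $R$ first reaches $\bar R$ or $I$ ends. Note that $\bar R=O(2^{-k})=o(L)$.

Call a time *near* if the centre of a drop of either player is within $3\bar R$ of that player's equilibrium log-odds. Each sawtooth travels less than $2L$ during $I$. So the near times form at most six intervals, of total length at most $36\bar R/\delta$. The other times form at most seven intervals, and Step 3 applies to each of them.

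Divide each near interval into periods of length $\Theta$ and a remainder. A period which starts with $R\ge\ell$ raises $R$ by at most $o(\delta)$, by (A9). One which starts with $R<\ell$ ends with $R\le2\ell$, by (A7). The remainder adds $O(\delta)$. So each near interval raises $R$ by at most $3\ell+o(\bar R)$.

Combining these bounds gives $R\le C_3(R(t)+\ell)+o(\bar R)$, where $C_3\ge1$ depends only on $C_2$. Take $C_1=2C_3$. For large $k$, $R$ then does not reach $\bar R$ in the rest of $I$.

By (a) this applies at the start of $I$, so $R=O(2^{-k})$ throughout $I$. It therefore applies at every $t\in I$, which proves (b).

*Step 5: proof of (c).* The centre of one of player 1's drops crosses $X^*$ once in every $L/\delta$ units of time. Let $t_k$ be such a time, between $L/(2\delta)$ and $3L/(2\delta)$ after the start of $I$. At time $t_k-j\Theta$ this drop lies within $j\delta\Theta+\ell$ of $X^*$. The claim is that

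$$R(t_k-j\Theta)\le4(j\delta\Theta+\ell)+\ell,\qquad 0\le j\le\Big\lfloor\frac L{2\delta\Theta}\Big\rfloor. \tag{A11}$$

For the largest $j$ this holds because $R=o(L)$. Suppose that it holds for some $j\ge1$. If $R(t_k-j\Theta)\ge4(j\delta\Theta+\ell)$, then (A10) applies and gives (A11) for $j-1$. Otherwise, by (A7),

$$R(t_k-(j-1)\Theta)\le4(j\delta\Theta+\ell)+O(\delta),$$

which also gives (A11) for $j-1$, since $\delta=o(\ell)$. By induction, $R(t_k)\le5\ell$. ∎

### Proof of Theorem 3

Fix a sample path as in the proof of Lemma 7 and let $k$ be large. By parts (b) and (c) of that lemma, $r=O(\ell_k)$ from $t_k$ to the end of $I_k$. By (A7), $r$ rises by at most $O(\delta_k+\delta_{k+1})$ between $I_k$ and $I_{k+1}$. By part (b) again, it is $O(\ell_k+\ell_{k+1})$ on $I_{k+1}$. Hence

$$r+|u|=O\big(h_{k+1}^38^{-k}\big)\quad\text{on }[t_k,t_{k+1}].$$

If $\ln n$ lies in this interval then $4^k\le\ln n\le4^{k+2}$, so $h_{k+1}^3\le\omega_n$ and $8^{-k}\le64(\ln n)^{-3/2}$. Finally, $e_n\le Cr+|u|$ at $t=\ln n$. It follows that $e_n=O(\omega_n(\ln n)^{-3/2})$. ∎
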